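\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\SO}{\mathbb{SO}(3)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\sk}[1]{\left[#1\right]_{\times}}
\newcommand{\ul}{\underline{\lambda}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A Global Stochastic Attitude Filter on SO(3) That Attains the Kalman Bound to Leading Order with Unknown Biases and Noise Covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An attitude filter with values in $\SO$ is constructed for the continuous-time model in which the rate gyro and all vector sensors carry white noise of unknown, time-varying covariance. The angular velocity and the covariances are assumed nonrandom and bounded, but no bound has to be known. The gyro has an unknown constant bias, and so may every vector sensor whose direction satisfies an excitation condition. From every initial attitude and at every noise level, all bias estimates converge in mean square, at the rate $t^{-2/3}$ in general and $t^{-1}$ when only the gyro is biased. Apart from a vanishing transient, the mean-square attitude error exceeds the trace of the Kalman covariance along the true motion by at most $O(\eps^{7/3})$, where $\eps^2$ is the geometric mean of the gyro and vector noise levels. For uniformly nondegenerate gyro noise and stationary isotropic vector noise this trace is of order $\eps^2$. In that case no estimator improves on it to leading order in the local minimax sense, even if it is told all biases and covariances.
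\end{abstract}

\section{Introduction}

Almost every vehicle or robot has to know its orientation before it can be controlled. The orientation is usually inferred from a rate gyro and from body-frame measurements of a few known directions. Inexpensive sensors of both kinds are biased and noisy, and their statistics are poorly known.

The classical tools are extended Kalman filters \cite{lefferts}. Their Riccati equation predicts an accuracy, but the prediction rests on a linearization and on known covariances; see \cite{picard} for a rigorous small-noise study. Deterministic observers offer convergence from large initial errors. The complementary filter \cite{mahony} converges almost globally. Global convergence with gyro bias has been obtained by hybrid switching \cite{berkane} and by letting the observer state leave $\SO$ \cite{batista,martin,chang}, and biased vector sensors are treated in \cite{grip}. These theorems, like the recent stability theorem for a matrix Fisher filter \cite{wang}, do not determine the error under white noise.

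Fewer guarantees are available in the stochastic setting. Barrau and Bonnabel \cite{barrau} proved that the error of a fixed-gain invariant filter converges in law when the gyro noise is isotropic and there are no biases. The starting point of this paper is the theorem of Hashim, Brown and McIsaac \cite{hashim}; related filters appear in \cite{hashim2,hashim3}. That theorem allows an unknown gyro bias $b$ and an unknown time-varying gyro covariance. It asserts that the errors in the Rodrigues vector, the bias and a covariance bound are semi-globally uniformly ultimately bounded in mean square. Its analysis takes the vector measurements to be exact, although they are biased and noisy in the sensor model and the simulation of \cite{hashim}. Initial errors of $180^\circ$ are excluded. The resulting bound on the mean-square bias error is never below $|b|^2$, and the attitude error is not compared with the best achievable one.

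The difficulty in going further is that the unknown gyro bias multiplies an attitude which is seen only through noise. A regression on filtered measurements therefore has errors in its regressors, and a linearization cannot be trusted until the bias has been found. This paper separates the two problems by means of an estimating equation for the bias that is exact at every noise level. For nonrandom bounded angular velocity and covariances, with noise on all sensors and from every initial attitude, the following is proved.
\begin{enumerate}
\item The estimates of the gyro bias and of the covariance bound converge to the true values. So do those of the vector biases, under an excitation condition.
\item In the long run, the mean-square attitude error is at most that predicted by a Kalman filter which knows all biases and covariances and is linearized about the true motion, plus a remainder $O(\eps^{7/3})$ in the noise parameter $\eps$.
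\item For uniformly nondegenerate gyro noise and stationary isotropic vector noise, the long-run error is within a factor $1+O(\eps^{1/3})$ of the local minimax risk over all estimators.
\end{enumerate}
To the author's knowledge, no earlier attitude filter has been shown to have these properties. Unlike the filter in \cite{hashim}, the present one computes its estimate from Euclidean states, so the estimate may jump. It also needs a bounded angular velocity; Remark \ref{rem:nec} shows that some such restriction is unavoidable when the vectors are noisy.

Several ingredients are known. Following a global observer by a Kalman filter linearized about its output is the exogenous Kalman filter structure \cite{xkf,mxkf}. The first stage used here is a fading-memory recursion as in \cite{shuster}, followed by TRIAD \cite{black}. Vector biases are found by sphere fitting \cite{alonso}, and both bias estimators are of instrumental-variable type \cite{soderstrom}. For linear models, efficient adaptive filters based on preliminary parameter estimates are developed in \cite{kutoyants}. The contributions are the gyro bias estimator with its analysis at arbitrary noise level, and the matching time-uniform risk bounds.

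Section \ref{sec:not} fixes the notation, and Section \ref{sec:prob} states the model and three lemmas. The filter and the main theorem are in Section \ref{sec:filter}. Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:concl} concludes.

\section{Math Notation}\label{sec:not}

The Euclidean norm of a vector and the Frobenius norm of a matrix are both written $|\cdot|$, with inner product $\langle\cdot,\cdot\rangle$. For a random quantity, $\|X\|_p=(\E|X|^p)^{1/p}$. The quadratic variation of a process $X$ is $\langle X\rangle$, and stochastic integrals are It\^o integrals unless marked by $\circ$. The identity matrix is $\I$, and $\preceq$ is the semidefinite order. For $a\in\mathbb R^3$, put $a^+=[1,a^\top]^\top$ and let $\sk a$ be the matrix of $u\mapsto a\times u$. The inverse of $\sk\cdot$ is $\mathbf{vex}$, and $\Phi(A)=\frac12\mathbf{vex}(A-A^\top)$. For $R\in\SO$ and symmetric $B$,
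\begin{align}
\sk{Ra}&=R\sk aR^\top, & \sk a^\top\sk a&=|a|^2\I-aa^\top,\label{eq:id1}\\
2\Phi(ua^\top)&=a\times u, & 2\Phi(B\sk a)&=(\Tr\{B\}\I-B)a.\label{eq:id2}
\end{align}
The rotation angle $\angle(R_1,R_2)\in[0,\pi]$ of $R_1R_2^\top$ is the bi-invariant geodesic distance on $\SO$. Along a curve $a(s)$,
\begin{equation}
\frac{d}{ds}e^{\sk a}=e^{\sk a}\sk{\mathcal J(a)\dot a},\qquad \mathcal J(a)=\int_0^1e^{-\tau\sk a}d\tau .\label{eq:dexp}
\end{equation}
Since $\mathcal J(a)$ has operator norm at most one, and $|R_1-R_2|=2\sqrt2\sin(\angle(R_1,R_2)/2)$,
\begin{equation}
\angle(e^{\sk a},e^{\sk u})\le|a-u|,\qquad |\Phi(R_1)-\Phi(R_2)|\le\tfrac1{\sqrt2}|R_1-R_2|\le\angle(R_1,R_2).\label{eq:lip}
\end{equation}
The error of an estimate $\hat R$ of $R$ is measured by $\vartheta=\angle(R,\hat R)$. The normalized distance and the Rodrigues vector of $\tilde R=R\hat R^\top$, which are used in \cite{hashim}, satisfy $\|\tilde R\|_I=\sin^2(\vartheta/2)$ and $|\tilde\rho|=\tan(\vartheta/2)$.

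\section{Problem Formulation}\label{sec:prob}

Let $v_1,\dots,v_n$ be known unit vectors in the inertial frame, not all collinear, and let $x_i=R^\top v_i$. The attitude and the integrated sensor outputs obey
\begin{equation}
\dot R=R\sk\Omega,\qquad d\theta=(\Omega+b)\,dt+\mathcal Q\,d\beta,\qquad dy_i=(x_i+b_i)\,dt+\mathcal Q_i\,d\beta_i .\label{eq:model}
\end{equation}
Here $\beta,\beta_1,\dots,\beta_n$ are independent standard Brownian motions in $\mathbb R^3$, and the biases $b,b_i$ are unknown constants. Only $\theta$ and the $y_i$ are observed. Formally, $d\theta/dt$ is the gyro reading $\Omega_m$ of \cite{hashim}. The covariances $\Sigma=\mathcal Q\mathcal Q^\top$ and $\Sigma_i=\mathcal Q_i\mathcal Q_i^\top$ need not be diagonal or invertible. As in \cite{hashim}, let $\sigma\in\mathbb R^3$ have the entries $\sigma_j=\operatorname{ess\,sup}_t\Sigma_{jj}(t)$.

\begin{assum}\label{as:1}
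The unknown functions $\Omega(t)$, $\mathcal Q(t)$ and $\mathcal Q_i(t)$ are nonrandom, measurable and bounded. The bounds, including a bound $\omega_0$ on $|\Omega|$, are unknown.
\end{assum}

\begin{assum}\label{as:2}
There is a known set $\mathcal S\subseteq\{1,\dots,n\}$, possibly empty, with $b_i=0$ for $i\notin\mathcal S$. For $i\in\mathcal S$ and some unknown $\eta,T>0$,
\begin{equation}
\int_0^tx_i^+(x_i^+)^\top ds\succeq\eta(t-T)\I\qquad\text{for all }t\ge0.\label{eq:pe}
\end{equation}
\end{assum}

Condition \eqref{eq:pe} says that the direction seen by a biased sensor does not concentrate near a plane. Put $\nu=1/2$ if $\mathcal S$ is empty and $\nu=1/3$ otherwise.

Positive numbers $q,r_1,\dots,r_n$ are called \emph{noise levels} if
\begin{equation}
\Sigma(t)\preceq q\I,\qquad\Sigma_i(t)\preceq r_i\I\qquad\text{for almost all }t.\label{eq:levels}
\end{equation}
The filter will find such numbers from the data. They determine
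\begin{equation}
r=\Big(\sum_ir_i^{-1}\Big)^{-1},\quad s_i=\frac r{r_i},\quad M=\sum_is_iv_iv_i^\top,\quad\bar M=\I-M,\quad k=\sqrt{q/r},\quad\eps=(qr)^{1/4}.\label{eq:par}
\end{equation}
Here $\Tr M=\sum_is_i=1$, and the smallest eigenvalue $\ul$ of $\bar M$ is positive because the $v_i$ are not collinear. The benchmark for the attitude error is the solution of
\begin{equation}
\dot P=S-r^{-1}P\bar MP,\qquad S=R\Sigma R^\top,\qquad P(0)=\eps^2\bar M^{-1/2}.\label{eq:P}
\end{equation}
This is the error covariance of the Kalman--Bucy filter for \eqref{eq:model} linearized about the true motion, with known biases, known gyro covariance, and vector covariances $r_i\I$.

Two kinds of constants appear below, and both may change from line to line. A constant $c$ depends only on $\ul$ and on the order $p$ of the moment considered. A constant $C$ may also depend on the directions, biases, covariances and noise levels. It is independent of $t$ and of the initial estimate, and depends on the motion only through $\omega_0$, $\eta$ and $T$.

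\begin{defn}
For a constant $A\ge0$, the notation $X=O_p(A)$ means that $\|X(t)\|_p\le cA+C(1+t)^{-\nu}$ for all $t\ge0$.
\end{defn}

By the Cauchy--Schwarz inequality, the product of an $O_4(A)$ and an $O_4(B)$ process is $O_2(AB)$. The next three lemmas are elementary and are proved in Appendix A.

\begin{lem}\label{lem:mom}
Let $\gamma>0$, let $p\ge2$ be even, and let $X$ be an It\^o process with $|X(0)|\le C$ and
\[
d|X|^2\le(-2\gamma|X|^2+2f|X|+g^2)\,dt+dm,
\]
where $f,g\ge0$ are adapted and $m$ is a continuous local martingale with $d\langle m\rangle\le4g^2|X|^2dt$. If $f=O_p(A)$ and $g=O_p(B)$, then $X=O_p(A/\gamma+B/\sqrt\gamma)$.
\end{lem}

\begin{lem}\label{lem:ric}
Let $X,Y,A,B$ be symmetric matrix functions, with $X,Y$ absolutely continuous and with $A$, $B$ and the matrix function $K$ locally bounded.
\begin{enumerate}
\item If $\dot X\succeq-KX-XK^\top$ and $X(0)\succeq0$, then $X\succeq0$.
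\item If $\dot X\preceq A-XBX$, $\dot Y\succeq A-YBY$ and $X(0)\preceq Y(0)$, then $X\preceq Y$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:ridge}
Put $\ell=(1+t)^{1-\nu}$ and $\mathcal R(\Gamma,\zeta)=-(\Gamma^\top\Gamma+\ell^2\I)^{-1}\Gamma^\top\zeta$. Let $\Gamma(t)$ be a random square matrix, $\zeta(t)$ a random vector and $a$ a fixed vector. Let $\bar\Gamma(t)$ be a nonrandom matrix with $u^\top\bar\Gamma u\ge t|u|^2/C$ for all $u$ and all $t\ge C$. If $\|\Gamma a+\zeta\|_p+\|\Gamma-\bar\Gamma\|_p\le C\ell$ for every $p$, then $\mathcal R(\Gamma,\zeta)-a=O_p(0)$ for every $p$.
\end{lem}

Comparing \eqref{eq:P} with constant matrices by Lemma \ref{lem:ric} gives
\begin{equation}
\sqrt\alpha\,\eps^2\bar M^{-1/2}\preceq P(t)\preceq\eps^2\bar M^{-1/2}\label{eq:Pb}
\end{equation}
for every $\alpha\in[0,1]$ such that $\Sigma\succeq\alpha q\I$ almost everywhere.

\section{Global Stochastic Filter on $\SO$}\label{sec:filter}

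The filter has four parts, each of which feeds only the later ones.

\emph{Noise levels.} The quadratic variations $\langle\theta\rangle_t=\int_0^t\Sigma\,ds$ and $\langle y_i\rangle_t=\int_0^t\Sigma_i\,ds$ are limits of sums of outer products of observed increments, so they are available at time $t$. Let $\hat\sigma_j(t)$ be the Lipschitz constant of $\langle\theta_j\rangle$ on $[0,t]$. Call the Lipschitz constant on $[0,t]$ of $\langle\theta\rangle$ or $\langle y_i\rangle$, in operator norm, the \emph{observed level} of that sensor.

At $t=1$, store the observed levels as $q,r_i$, replacing any zero by an arbitrary fixed positive number, and start the other three parts. Until then their outputs are held constant. If an observed level exceeds its stored value at a later integer time, store twice the observed level and restart those parts. Within them, $t$ is the time since the latest start.

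Each change at least doubles a stored value. By Assumption \ref{as:1} there are finitely many restarts, at nonrandom times, and the final values satisfy \eqref{eq:levels}. A sensor with constant nonzero covariance $r_i\I$ receives exactly the level $r_i$. If noise levels are known beforehand, they may be used instead.

\emph{Vector biases.} For $i\notin\mathcal S$ set $\hat b_i=0$. For $i\in\mathcal S$, let $\tau_j=j^{6/7}$ and $h_j=\tau_j-\tau_{j-1}$. Divide $[\tau_{j-1},\tau_j]$ into three equal parts, and let $z_{j1},z_{j2},z_{j3}$ be the increments of $y_i$ over these parts, divided by $h_j/3$. Accumulate
\begin{equation}
\Gamma_i=\sum_{\tau_j\le t}\frac{h_j}2\,z_{j1}^+\big(z_{j2}^++z_{j3}^+\big)^\top,\qquad\zeta_i=-\sum_{\tau_j\le t}h_j\,z_{j1}^+\,z_{j2}^\top z_{j3},\label{eq:vb}
\end{equation}
and let $\hat b_i$ consist of the last three entries of $\frac12\mathcal R(\Gamma_i,\zeta_i)$. The corrected measurements are $d\hat y_i=dy_i-\hat b_i\,dt$.

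\emph{Gyro bias.} With $\kappa=k+q$ and zero initial values, define $\Psi_i,\Gamma\in\mathbb R^{3\times3}$ and $\zeta,\hat b\in\mathbb R^3$ by
\begin{align}
d\Psi_i&=-\sk{d\theta}\Psi_i-\kappa\Psi_i\,dt+\sk{d\hat y_i},\label{eq:Psi}\\
d\Gamma&=\sum_i\Psi_i^\top\sk{d\hat y_i},\qquad d\zeta=\kappa\sum_i\Psi_i^\top d\hat y_i,\qquad\hat b=\mathcal R(\Gamma,\zeta).\label{eq:bhat}
\end{align}
It is essential that \eqref{eq:Psi} is an It\^o equation.

\emph{Attitude.} Let $w_1,w_2$ be orthonormal eigenvectors for the two largest eigenvalues of $M$. For $F\in\mathbb R^{3\times3}$, let $\mathcal T(F)\in\SO$ be the rotation that sends the Gram--Schmidt orthonormalization of $(F^\top w_1,F^\top w_2)$ to $(w_1,w_2)$. If that pair is linearly dependent, set $\mathcal T(F)=\I$. Put
\[
W=\bar M^{1/2},\qquad\phi(A)=2W^{-1}\Phi(A),\qquad\mu=\min\{1,\eps^{1/3}\}.
\]
For an arbitrary $\hat R_0\in\SO$, start from $F(0)=M\hat R_0$, $L(0)=k\I$, $\delta(0)=0$, and set
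\begin{align}
dF&=F\sk{\circ\,d\theta-\hat b\,dt}+k\,dV,\qquad dV=\sum_is_iv_i\,d\hat y_i^\top-F\,dt,\label{eq:F}\\
dL&=r^{-1}W\bar R\,d\langle\theta\rangle\,\bar R^\top W+(\mu^2k^2\I-L^2)\,dt,\qquad\bar R=\mathcal T(F),\label{eq:L}\\
d\delta&=-L\delta\,dt+(L-k\I)\,\phi(dV\,\bar R^\top),\label{eq:delta}\\
\hat R&=\exp\Big(\sk{W^{-1}\big(\delta+\phi(F\bar R^\top)\big)}\Big)\bar R.\label{eq:Rhat}
\end{align}
The Stratonovich term in \eqref{eq:F} equals $F\sk{d\theta}-\frac12F(\Tr\{\Sigma\}\I-\Sigma)dt$. The Riccati equation \eqref{eq:L} has a bounded solution by Lemma \ref{lem:ric}. Each of the other differential equations is linear in its own state, with coefficients supplied by the preceding ones. Hence the filter has a unique solution for all time.

\begin{thm}\label{thm:main}
Let Assumptions \ref{as:1} and \ref{as:2} hold, and define \eqref{eq:par} and \eqref{eq:P} with the final noise levels. For all $R(0),\hat R_0\in\SO$, all biases and all $t\ge0$, the filter has the following properties.
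\begin{enumerate}
\item Almost surely, $\hat\sigma$ is a nonrandom function that increases to $\sigma$. For every $p\ge2$,
\begin{equation}
\|b-\hat b(t)\|_p+\sum_i\|b_i-\hat b_i(t)\|_p\le C(1+t)^{-\nu}.\label{eq:main1}
\end{equation}
\item With a constant $c$ that depends only on $\ul$,
\begin{equation}
\E\,\vartheta(t)^2\le\Tr P(t)+c\,\eps^{7/3}+C(1+t)^{-2\nu}.\label{eq:main2}
\end{equation}
\end{enumerate}
\end{thm}

Part 1 is informative at every noise level. Part 2 is informative when $\eps$ is small, and its leading term is at most $\eps^2\Tr\bar M^{-1/2}$ by \eqref{eq:Pb}.

\textbf{Proof:} The claim on $\hat\sigma$ follows from $\hat\sigma_j(t)=\operatorname{ess\,sup}_{s\le t}\Sigma_{jj}(s)$. Before the last restart, $\vartheta\le\pi$, and the bias estimates have bounded moments because $|\mathcal R(\Gamma,\zeta)|\le|\zeta|$ and linear stochastic equations have bounded moments on bounded intervals. That period is absorbed in $C$. Move the time origin to the last restart, which preserves \eqref{eq:pe} with another $T$. Write $\tilde b=b-\hat b$ and $\tilde b_i=b_i-\hat b_i$.

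\emph{Step 1: Vector biases.} Let $i\in\mathcal S$, so that $\ell=(1+t)^{2/3}$. The sums in \eqref{eq:vb} have $J\le t^{7/6}$ terms, and $h_j$ lies between two constant multiples of $j^{-1/7}$. The $z_{jl}$ are independent Gaussian vectors with $\|z_{jl}\|_p\le Ch_j^{-1/2}$, and $\E z_{jl}-b_i$ is the average of $x_i$ over the corresponding part. For $a_i=[1-|b_i|^2,\,2b_i^\top]^\top$,
\[
\Gamma_ia_i+\zeta_i=\sum_{j\le J}h_j\,z_{j1}^+\big(1-(z_{j2}-b_i)^\top(z_{j3}-b_i)\big).
\]
The mean of the last factor is an average of the numbers
\[
1-x_i(s)^\top x_i(s')=\tfrac12|x_i(s)-x_i(s')|^2\le\tfrac12\omega_0^2h_j^2 .
\]
Thus the $j$th summand has a mean of norm at most $Ch_j^3$ and an $L^p$ norm at most $Ch_j^{-1/2}$. Independent centered vectors satisfy $\|\sum_jX_j\|_p\le c(\sum_j\|X_j\|_p^2)^{1/2}$ by the Marcinkiewicz--Zygmund inequality. Therefore
\[
\|\Gamma_ia_i+\zeta_i\|_p\le C\sum_{j\le J}h_j^3+C\Big(\sum_{j\le J}h_j^{-1}\Big)^{1/2}\le CJ^{4/7}\le C\ell .
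\]
The summands of $\Gamma_i$ are bounded in $L^p$, so $\|\Gamma_i-\E\Gamma_i\|_p\le CJ^{1/2}\le C\ell$. Since $x_i$ is Lipschitz, $\E\Gamma_i$ differs from $\int_0^t(x_i+b_i)^+((x_i+b_i)^+)^\top ds$ by at most $C(1+\sum_{j\le J}h_j^2)\le C(1+t)^{5/6}$. The vector $(x_i+b_i)^+$ is the image of $x_i^+$ under a fixed invertible matrix. By \eqref{eq:pe}, Lemma \ref{lem:ridge} applies with $\bar\Gamma=\E\Gamma_i$ and gives $\tilde b_i=O_p(0)$ for every $p$.

\emph{Step 2: Gyro bias.} Let $\Psi_i^0,\Gamma^0,\zeta^0$ solve \eqref{eq:Psi}--\eqref{eq:bhat} with $d\hat y_i$ replaced by $dy_i^0=x_i\,dt+\mathcal Q_i\,d\beta_i$. With $B=\sk{\Omega+b}+\kappa\I$,
\begin{equation}
d\Psi_i^0=(-B\Psi_i^0+\sk{x_i})\,dt+dm_i,\qquad dm_i=-\sk{\mathcal Q\,d\beta}\Psi_i^0+\sk{\mathcal Q_i\,d\beta_i}.\label{eq:Psi0}
\end{equation}
Because $\langle\Psi,\sk a\Psi\rangle=0$, the gyro noise does not enter the martingale part of $|\Psi_i^0|^2$. By \eqref{eq:id1}, it adds $\langle\Psi_i^0,(\Tr\{\Sigma\}\I-\Sigma)\Psi_i^0\rangle\le2q|\Psi_i^0|^2$ to the drift. Lemma \ref{lem:mom}, with $\gamma=\kappa-q>0$ and constant $f,g$, gives $\|\Psi_i^0\|_p\le C$ for every $p$. By the Burkholder--Davis--Gundy inequality, each Brownian integral in this step therefore has $L^p$ norm at most $C\sqrt t$.

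The estimating equation comes from the product rule. Using $\dot x_i=-\sk\Omega x_i$, $\sk{x_i}x_i=0$ and $\sk bx_i=-\sk{x_i}b$,
\[
d(\Psi_i^{0\top}x_i)=-\Psi_i^{0\top}\big(\sk{x_i}b+\kappa x_i\big)dt+dm_i^\top x_i .
\]
The sum of these drifts is minus the drift of $\Gamma^0b+\zeta^0$. Hence $\Gamma^0b+\zeta^0+\sum_i\Psi_i^{0\top}x_i$ is a martingale, and
\begin{equation}
\|\Gamma^0b+\zeta^0\|_p\le C\sqrt{1+t}.\label{eq:ee}
\end{equation}

Next let $\bar\Psi_i=\E\Psi_i^0$, which solves $\dot{\bar\Psi}_i=-B\bar\Psi_i+\sk{x_i}$, and put $\bar\Gamma=\sum_i\int_0^t\bar\Psi_i^\top\sk{x_i}ds$. For fixed $t$, let $K_i$ solve $\dot K_i=B^\top K_i-\sk{x_i}$ on $[0,t]$ with $K_i(t)=0$. It is nonrandom, and $|K_i|\le\sqrt2/\kappa$ because $B+B^\top=2\kappa\I$. Differentiating $(\Psi_i^0-\bar\Psi_i)^\top K_i$, which vanishes at both ends, gives
\[
\int_0^t(\Psi_i^0-\bar\Psi_i)^\top\sk{x_i}ds=\int_0^tdm_i^\top K_i .
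\]
So $\Gamma^0-\bar\Gamma$ is a sum of Brownian integrals, and
\begin{equation}
\|\Gamma^0-\bar\Gamma\|_p\le C\sqrt t.\label{eq:conc}
\end{equation}

To bound $\bar\Gamma$ from below, fix a unit vector $u$ and put $\psi_i=\bar\Psi_iu$ and $f_i=x_i\times u$. Then $\dot\psi_i+B\psi_i=f_i$ and $|\psi_i|\le1/\kappa$, and
\begin{equation}
u^\top\bar\Gamma u=\sum_i\int_0^t\psi_i^\top f_i\,ds=\sum_i\Big(\tfrac12|\psi_i(t)|^2+\kappa\int_0^t|\psi_i|^2ds\Big).\label{eq:pass}
\end{equation}
Since $|\dot f_i|\le\omega_0$, integration by parts gives
\[
\int_0^t|f_i|^2ds=\int_0^tf_i^\top(\dot\psi_i+B\psi_i)\,ds\le\frac1\kappa+(2\omega_0+|b|+\kappa)\int_0^t|\psi_i|\,ds .
\]
Moreover, $\sum_i|f_i|^2\ge\sum_is_i|f_i|^2=u^\top R^\top\bar MRu\ge\ul$. Summing over $i$ and applying the Cauchy--Schwarz inequality and \eqref{eq:pass} yields
\[
\ul t\le n/\kappa+C\,(t\,u^\top\bar\Gamma u)^{1/2}.
\]
Hence $u^\top\bar\Gamma u\ge t/C$ for $t\ge C$. No smallness of the noise or of $b$ has been used.

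If $\mathcal S$ is empty, then $(\Gamma,\zeta)=(\Gamma^0,\zeta^0)$. Otherwise $d\hat y_i=dy_i^0+\tilde b_i\,dt$, and $\Psi_i-\Psi_i^0$ solves \eqref{eq:Psi} with the input $[\tilde b_i]_\times dt$. Step 1 and Lemma \ref{lem:mom} give $\Psi_i-\Psi_i^0=O_p(0)$ for every $p$, so
\[
\|\Gamma-\Gamma^0\|_p+\|\zeta-\zeta^0\|_p\le C\sqrt t+C\int_0^t(1+s)^{-\nu}ds\le C\ell .
\]
In both cases \eqref{eq:ee}, \eqref{eq:conc} and Lemma \ref{lem:ridge} give $\tilde b=O_p(0)$. This proves \eqref{eq:main1}.

\emph{Step 3: The preliminary attitude $\bar R$.} Since $\vartheta\le\pi$, it suffices to prove \eqref{eq:main2} for $\eps\le1$, so that $\mu=\eps^{1/3}$. Use $kt$ as the time variable, multiply $y_i$ and $V$ by $k$, and divide $\Omega,b,\hat b,L$ by $k$. Equations \eqref{eq:model}, \eqref{eq:P} and \eqref{eq:F}--\eqref{eq:Rhat} keep their form, now with
\begin{equation}
k=1,\qquad q=r=\eps^2.\label{eq:scale}
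\end{equation}
The quantities $\vartheta,P,M,\eps$ are unchanged, and \eqref{eq:main1} holds with another $C$. Define
\[
Z=FR^\top-M,\qquad dG=R\mathcal Q\,d\beta,\qquad dN=\sum_is_iv_i(R\mathcal Q_i\,d\beta_i)^\top,\qquad\Delta=\sum_is_iv_i(R\tilde b_i)^\top,
\]
and $\bar S=\Tr\{S\}\I-S$, so that $0\preceq\bar S\preceq2\eps^2\I$. Then $dV\,R^\top=(\Delta-Z)dt+dN$ and
\begin{equation}
dZ=(M+Z)\Big([R\tilde b\,dt+dG]_\times-\tfrac12\bar S\,dt\Big)+(\Delta-Z)\,dt+dN.\label{eq:Z}
\end{equation}
The entries of $N$ have a total variance rate of at most $3\sum_is_i^2r_i=3\eps^2$. In $d|Z|^2$, the term containing $\bar S$ and the quadratic variation of $(M+Z)\sk{dG}$ add up to $\langle M,(M+Z)\bar S\rangle dt$. Since $|M|\le1$ and $\langle Z,Z\sk a\rangle=0$,
\[
d|Z|^2\le\big(-2|Z|^2+2(|\tilde b|+|\Delta|+\eps^2)|Z|+5\eps^2\big)dt+2\langle Z,M\sk{dG}+dN\rangle .
\]
Lemma \ref{lem:mom} with $g^2=5\eps^2$ gives
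\begin{equation}
Z=O_4(\eps).\label{eq:Zb}
\end{equation}

Let $\lambda_1\ge\lambda_2\ge\lambda_3\ge0$ be the eigenvalues of $M$. Then $\ul=\lambda_2+\lambda_3$, so $\lambda_2\ge\ul/2$. Also $RF^\top w_j=\lambda_jw_j+Z^\top w_j$. Hence, for $|Z|\le\ul/8$, the rotation $U=\bar RR^\top$ is a smooth function of $Z$ that equals $\I$ at $Z=0$ and has derivative bounded by $c$. For larger $|Z|$, its angle is at most $\pi\le c|Z|$. In all cases,
\begin{equation}
U=e^{\sk u}\quad\text{with}\quad|u|\le c|Z|,\qquad|U-\I|\le c|Z|.\label{eq:U}
\end{equation}

\emph{Step 4: The gain.} Let $A=\eps^{-2}W\bar R\Sigma\bar R^\top W$ and $A_*=\eps^{-2}WSW$. Both lie between $0$ and $\I$, and $|A-A_*|\le c|Z|$ by \eqref{eq:U}. Equation \eqref{eq:L} reads $\dot L=A+\mu^2\I-L^2$. Let $L_*$ be the nonrandom solution of
\[
\dot L_*=A_*+\mu^2\I-L_*^2,\qquad L_*(0)=\I.
\]
By Lemma \ref{lem:ric}, both $L$ and $L_*$ lie between $\mu\I$ and $\sqrt2\,\I$. Their difference $D=L-L_*$ satisfies $\dot D=A-A_*-LD-DL_*$. Thus $\frac d{dt}|D|^2\le-4\mu|D|^2+c|Z||D|$, and Lemma \ref{lem:mom} gives
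\begin{equation}
D=O_4(\eps/\mu).\label{eq:D}
\end{equation}
The matrix $L_0=\eps^{-2}WPW\succeq0$ solves $\dot L_0=A_*-L_0^2$. The scalar $e(t)=\mu+(1+t)^{-1}$ satisfies $\dot e\ge\mu^2-e^2$ and $e(0)\ge1$. Hence $L_0+e\I$ is a supersolution of the equation for $L_*$, and
\begin{equation}
L_*\preceq\eps^{-2}WPW+\big(\mu+(1+t)^{-1}\big)\I.\label{eq:Lstar}
\end{equation}

\emph{Step 5: The corrected error.} Put $\chi=\phi(Z)+\delta$. By \eqref{eq:id2}, $\phi(M\sk a)=Wa$. Also $dV\,\bar R^\top=((\Delta-Z)dt+dN)U^\top$. Applying $\phi$ to \eqref{eq:Z} and adding \eqref{eq:delta} gives the exact equation
\begin{equation}
d\chi=W\,dG+L\big(\phi(dN)-\chi\,dt\big)+\varphi\,dt+d\Xi,\label{eq:chi}
\end{equation}
where
\begin{align*}
\varphi&=\phi\Big((M+Z)\big([R\tilde b]_\times-\tfrac12\bar S\big)+\Delta\Big)+(L-\I)\,\phi\big(\Delta U^\top-Z(U^\top-\I)\big),\\
d\Xi&=\phi(Z\sk{dG})+(L-\I)\,\phi\big(dN(U^\top-\I)\big).
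\end{align*}
By \eqref{eq:U},
\[
|\varphi|\le c\big((1+|Z|)(|\tilde b|+\eps^2)+|\Delta|+|Z|^2\big),
\]
and the diffusion coefficient of $\Xi$ has norm at most $c\eps|Z|$. Both bounds are $O_2(\eps^2)$ by \eqref{eq:main1} and \eqref{eq:Zb}.

Compare $\chi$ with the centered Gaussian process
\[
d\chi_*=W\,dG+L_*\big(\phi(dN)-\chi_*\,dt\big),\qquad\chi_*(0)=0.
\]
By \eqref{eq:id1} and \eqref{eq:id2}, the covariance rate of $\phi(N)$ is at most
\[
W^{-1}\sum_is_i^2r_i(\I-v_iv_i^\top)W^{-1}=\eps^2\I .
\]
Since $G$ and $N$ are independent, the covariance $\Pi$ of $\chi_*$ satisfies $\dot\Pi\preceq\eps^2(A_*+L_*^2)-L_*\Pi-\Pi L_*$. Part 1 of Lemma \ref{lem:ric}, applied to $\eps^2L_*-\Pi$ with $K=L_*$, gives $\Pi\preceq\eps^2L_*$. With \eqref{eq:Lstar},
\begin{equation}
\|\chi_*\|_4\le c\eps,\qquad\E|W^{-1}\chi_*|^2\le\Tr P+c\eps^2\mu+C(1+t)^{-1}.\label{eq:chistar}
\end{equation}
The difference of the two processes obeys
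\[
d(\chi-\chi_*)=-L(\chi-\chi_*)\,dt+(\varphi-D\chi_*)\,dt+D\,\phi(dN)+d\Xi .
\]
By \eqref{eq:D} and \eqref{eq:chistar}, the forcing $\varphi-D\chi_*$ and the diffusion coefficient are $O_2(\eps^2/\mu)$. Since $L\succeq\mu\I$, Lemma \ref{lem:mom} gives
\begin{equation}
\chi-\chi_*=O_2(\eps^2/\mu^2)=O_2(\eps^{4/3}).\label{eq:diff}
\end{equation}

\emph{Step 6: Return to $\SO$.} Note that $\phi(M)=0$ and $|U^\top-\I+\sk u|\le c|u|^2$. Together with \eqref{eq:U}, this shows that $\phi(F\bar R^\top)=\phi((M+Z)U^\top)$ differs from $\phi(Z)-Wu$ by at most $c|Z|^2$. The vector in the exponent of \eqref{eq:Rhat} is therefore $W^{-1}\chi-u+u'$ with $|u'|\le c|Z|^2$. By invariance of the distance and \eqref{eq:lip},
\[
\vartheta=\angle\big(e^{\sk{W^{-1}\chi-u+u'}},e^{\sk{-u}}\big)\le|W^{-1}\chi|+c|Z|^2 .
\]
This holds pathwise, however large the errors are. By \eqref{eq:Zb} and \eqref{eq:diff},
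\[
\|\vartheta\|_2\le\|W^{-1}\chi_*\|_2+c\eps^{4/3}+C(1+t)^{-\nu}.
\]
Square this inequality and use both parts of \eqref{eq:chistar}. The cross terms that are linear in $(1+t)^{-\nu}$ are at most $\eps^{7/3}+C(1+t)^{-2\nu}$ by Young's inequality. Since $2\nu\le1$, this proves \eqref{eq:main2}. \hfill$\blacksquare$

\begin{rem}
The analysis in \cite{hashim} concerns the case $\mathcal Q_i=0$, $b_i=0$. There the $r_i$ are free parameters, so $\eps$ can be made arbitrarily small. Since $\mathbb P\{|\tilde\rho|>a\}\le\E\vartheta^2/(2\arctan a)^2$ for $a>0$, Theorem \ref{thm:main} brings $\tilde\rho$ into any neighborhood of zero with probability arbitrarily close to one, from every initial attitude. At the same time $\E|\tilde b|^2=O(1/t)$ and $\hat\sigma\to\sigma$. In this case one may even output $\mathcal T(\sum_is_iv_i\dot y_i^\top)=R$, for which $\tilde\rho=0$. With noisy vectors, no estimator can guarantee a mean-square bound on $\tilde\rho$; see part 3 of Theorem \ref{thm:low}.
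\end{rem}

\section{Lower Bounds}\label{sec:lower}

In this section an estimator is any measurable function of the sensor outputs on $[0,t]$. It may use the covariances and all parameters that are not varied in the statement. Constants $c_\alpha$ depend only on $\ul$ and $\alpha$.

\begin{thm}\label{thm:low}
Let Assumption \ref{as:1} hold, with $\Sigma_i=r_i\I$ and $\alpha q\I\preceq\Sigma\preceq q\I$ for some $\alpha\in(0,1]$. Fix a motion $R(\cdot)$ and a time $t>0$, and let $P$ solve \eqref{eq:P}.
\begin{enumerate}
\item Let $\eps\le1$. For a suitable $c_\alpha$, let $\mathcal N$ be the set of motions $R'(\cdot)$ with $\angle(R',R)\le c_\alpha\eps^{2/3}$ and $|\Omega'-\Omega|\le c_\alpha k\eps^{2/3}$ at all times. Every attitude estimator satisfies
\[
\sup_{R'\in\mathcal N}\E\,\vartheta(t)^2\ge\Tr P(t)-c_\alpha\eps^{8/3}.
\]
\item Every gyro bias estimator satisfies $\sup_{|b|\le1}\E|b-\hat b|^2\ge3/(c+t/(\alpha q))$.
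\item For every attitude estimator, the supremum of $\E|\tilde\rho(t)|$ over the motions $UR(\cdot)$, $U\in\SO$, is infinite.
\end{enumerate}
\end{thm}

\textbf{Proof:} Parts 1 and 2 use the van Trees inequality \cite{vantrees,gill} in the following form. Let the drift of a Gaussian white-noise observation with fixed nondegenerate covariance depend smoothly on $a\in\mathbb R^3$. If its Fisher information is at most $\mathcal I_0$ for $|a|\le\xi$, then every estimator $\hat a$ satisfies
\begin{equation}
\sup_{|a|\le\xi}\E|\hat a-a|^2\ge\Tr\big\{(\mathcal I_0+c\xi^{-2}\I)^{-1}\big\}.\label{eq:vt}
\end{equation}
The term $c\xi^{-2}\I$ is the information of a fixed smooth prior rescaled to the ball. Part 2 is the case $a=b$, $\xi=1$, where the information is $\int_0^t\Sigma^{-1}ds\preceq t\I/(\alpha q)$.

For part 1, use the units \eqref{eq:scale} and put $\xi=\eps^{2/3}$. Let $H$ solve $\dot H=SP^{-1}H$ on $[0,t]$ with $H(t)=\I$, and set $H=\I$ after time $t$. By \eqref{eq:P},
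\begin{equation}
\frac d{ds}\big(H^\top P^{-1}H\big)=\dot H^\top S^{-1}\dot H+\eps^{-2}H^\top\bar MH.\label{eq:H}
\end{equation}
Thus $H^\top P^{-1}H\preceq P(t)^{-1}$ on $[0,t]$, and the integral of the right side over $[0,t]$ is also at most $P(t)^{-1}$. With \eqref{eq:Pb} this gives
\[
|H|\le c_\alpha,\qquad|\dot H|\le c_\alpha|H|,\qquad\int_0^t|H|^2ds\le c_\alpha .
\]
Consider the motions $R^a=e^{\sk{Ha}}R$ for $|a|\le\xi$. By \eqref{eq:dexp}, their angular velocities are $\Omega^a=\Omega+R^\top\mathcal J(Ha)\dot Ha$, so they belong to $\mathcal N$. Differentiation in $a$ gives
\[
|\partial_a\Omega^a-R^\top\dot H|+\big|\partial_a(R^{a\top}v_i)-R^\top\sk{v_i}H\big|\le c_\alpha\xi|H| .
\]
The Fisher information is
\[
\int_0^t\Big((\partial_a\Omega^a)^\top\Sigma^{-1}\partial_a\Omega^a+\sum_ir_i^{-1}\big(\partial_a(R^{a\top}v_i)\big)^\top\partial_a(R^{a\top}v_i)\Big)ds .
\]
At $a=0$ the integrand is the right side of \eqref{eq:H}. For $|a|\le\xi$ the information is therefore at most $P(t)^{-1}+c_\alpha\xi\eps^{-2}\I$. Now $\xi\eps^{-2}=\xi^{-2}=\eps^{-4/3}$, and $(P^{-1}+\gamma\I)^{-1}\succeq P-\gamma P^2$ for $\gamma\ge0$. By \eqref{eq:Pb}, the right side of \eqref{eq:vt} is at least $\Tr P(t)-c_\alpha\eps^{8/3}$.

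Given an estimator $\hat R$, take $\hat a=\Phi(\hat RR(t)^\top)$. Since $\Phi(e^{\sk a})=(\sin|a|/|a|)\,a$, inequality \eqref{eq:lip} gives
\[
|\hat a-a|\le\angle(\hat R,R^a(t))+\xi^3/6\le\vartheta+\eps^2 .
\]
Part 1 follows from the triangle inequality in $L^2$ and $\Tr P\le c\eps^2$.

For part 3, the motions $UR(\cdot)$ produce the same gyro signal. By the Cameron--Martin formula, the law of the data under $U$ has a density $\Lambda(U)$ with respect to the law under $\I$. This density is the exponential of a polynomial in the entries of $U$ with random coefficients, so $\min_U\Lambda(U)>0$ almost surely. Under Haar measure $dU$, the angle $\angle(UR(t),\hat R)$ has density $(1-\cos\vartheta)/\pi$ for any fixed $\hat R$. Therefore
\[
\int\E_U|\tilde\rho|\,dU\ge\E_{\I}\big[\min_U\Lambda(U)\big]\int_0^\pi\tan\frac\vartheta2\;\frac{1-\cos\vartheta}\pi\,d\vartheta=\infty .
\]
This argument does not use the lower bound on $\Sigma$. \hfill$\blacksquare$

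By part 2, the mean-square rate $1/t$ of Theorem \ref{thm:main} for unbiased vector sensors cannot be improved. Part 1 gives the corresponding statement for the attitude, including the constant.

\begin{cor}
Under the hypotheses of Theorems \ref{thm:main} and \ref{thm:low}, let $\eps$ be smaller than a threshold that depends only on $\ul$, $\alpha$ and, if $\mathcal S$ is nonempty, $\eta$. Then
\[
\limsup_{t\to\infty}\frac{\sup_{\mathcal N}\E\,\vartheta(t)^2\ \text{for the filter of Section \ref{sec:filter}}}{\inf_{\text{all estimators}}\ \sup_{\mathcal N}\E\,\vartheta(t)^2}\le1+c_\alpha\eps^{1/3}.
\]
\end{cor}

\textbf{Proof:} The motions in $\mathcal N$ have a common bound on the angular velocity. For small $\eps$ they satisfy \eqref{eq:pe} with $\eta/2$ and $2T$. So \eqref{eq:main2} holds on $\mathcal N$ with a common $C$. For $R'\in\mathcal N$ one has $R'\Sigma R'^\top\preceq(1+c_\alpha\eps^{2/3})S$. By Lemma \ref{lem:ric}, the solution of \eqref{eq:P} along $R'$ is then at most $(1+c_\alpha\eps^{2/3})P$. The claim follows from Theorem \ref{thm:low}, because $\Tr P\ge3\sqrt\alpha\,\eps^2$ by \eqref{eq:Pb}. \hfill$\blacksquare$

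As an example, take the directions $v_1=[1,-1,1]^\top/\sqrt3$ and $v_2=[0,0,1]^\top$ of \cite{hashim}, with $\Sigma=q\I$ and $\Sigma_1=\Sigma_2=r_1\I$. Then $P\equiv\eps^2\bar M^{-1/2}$, and $\bar M$ has the eigenvalues $1$ and $(1\pm1/\sqrt3)/2$. To leading order, the optimal mean-square angle is $\sqrt{qr_1/2}\,\Tr\bar M^{-1/2}\approx3.04\sqrt{qr_1}$. The filter attains it without being given $q$, $r_1$ or the biases.

\begin{rem}\label{rem:nec}
Neither restriction on the motion can simply be deleted. If the body is at rest and every vector sensor has an unknown bias, any change of attitude can be absorbed into the $b_i$.

If $\Omega$ is unbounded and $\Sigma_i=r_i\I$, the gyro bias may admit no consistent estimator. With the standard basis $e_1,e_2,e_3$, compare $\Omega=e^te_3$, $b=0$, $R(0)=\I$ against $\Omega'=\Omega-e_1$, $b'=e_1$. The gyro signals coincide. The oscillatory integral $a(t)=\int_t^\infty Re_1\,ds$ is $O(e^{-t})$, and $X=R'R^\top$ satisfies $\dot X=X\sk{\dot a}$. Hence
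\[
\frac d{dt}\big(X(\I-\sk a)\big)=-X\sk{\dot a}\sk a=O(e^{-t}),
\]
so $X$ converges exponentially. Choose $R'(0)$ to make the limit $\I$. Then $\int_0^\infty|R'-R|^2dt<\infty$, and the two laws of the entire record are equivalent by the Cameron--Martin theorem. No estimate can converge to $0$ under one law and to $e_1$ under the other.
\end{rem}

\section{Conclusion}\label{sec:concl}

For nonrandom bounded angular velocity and covariances, and sufficiently excited biased vector sensors, the biases of all sensors can be learned at any noise level and from any initial attitude. The long-run attitude error of the resulting filter is at most the Kalman benchmark plus $O(\eps^{7/3})$. This is locally minimax to leading order when the gyro noise is uniformly nondegenerate and the vector noise is stationary and isotropic. The results are analytical and rely on continuous observation, through which quadratic variations are available. Sampled data and motions generated by feedback from the same sensors are not covered. The exponent $7/3$, and the rate $t^{-2/3}$ with biased vector sensors, are not claimed to be optimal.

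\section*{Appendix A}
\begin{center}\textbf{Proofs of Lemmas \ref{lem:mom}--\ref{lem:ridge}}\end{center}

\emph{Lemma \ref{lem:mom}.} Use $2f|X|\le\gamma|X|^2+f^2/\gamma$. By It\^o's formula and Young's inequality, the drift of $|X|^p$ is at most
\[
\frac p2|X|^{p-2}\Big(-\gamma|X|^2+\frac{f^2}\gamma+(p-1)g^2\Big)\le-\frac\gamma2|X|^p+c\gamma\Big(\frac f\gamma+\frac g{\sqrt\gamma}\Big)^p .
\]
Multiply by $e^{\gamma t/2}$, stop the local martingale, and remove the stopping by Fatou's lemma. This gives
\[
\E|X(t)|^p\le Ce^{-\gamma t/2}+c\gamma\int_0^te^{-\gamma(t-s)/2}\Big(\big(A/\gamma+B/\sqrt\gamma\big)^p+C(1+s)^{-p\nu}\Big)ds .
\]
The right side is at most $c(A/\gamma+B/\sqrt\gamma)^p+C(1+t)^{-p\nu}$, where $C$ may depend on $\gamma$.

\emph{Lemma \ref{lem:ric}.} Let $\dot\Theta=\Theta K$ with $\Theta(0)=\I$. Then $\Theta$ is invertible and $\Theta X\Theta^\top$ is nondecreasing, which proves part 1. For part 2, take $K=\frac12(X+Y)B$. Then $YBY-XBX=K(Y-X)+(Y-X)K^\top$, so part 1 applies to $Y-X$.

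\emph{Lemma \ref{lem:ridge}.} The vector $\hat a=\mathcal R(\Gamma,\zeta)$ minimizes $u\mapsto|\Gamma u+\zeta|^2+\ell^2|u|^2$. Let $Y^2$, with $Y\ge0$, be the value of this function at $a$, so that $\|Y\|_p\le C\ell$ for every $p$. Then $|\Gamma(\hat a-a)|\le2Y$ and $|\hat a-a|\le2Y/\ell$. The second bound settles $t\le C$. For larger $t$,
\[
\frac tC|\hat a-a|\le|\bar\Gamma(\hat a-a)|\le2Y\Big(1+\frac{|\Gamma-\bar\Gamma|}\ell\Big),
\]
and the Cauchy--Schwarz inequality gives $\|\hat a-a\|_p\le C\ell/t$.

\end{document}
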